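# A Multiscale Secant Technique for Sparse Diagonally Dominant Convex Minimization with Polylogarithmically Many Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth strongly convex minimization when the Hessian has a known sparsity pattern and the gradient can be evaluated only as a whole vector. For diagonally dominant Hessians we give a deterministic method that multiplies the error in the objective by at most 31/32 at every iteration, from any starting point. When the number of nonzeros per row is bounded, an iteration uses a number of gradients that is polylogarithmic in the dimension and in the condition number κ. No continuity of the Hessian is assumed. Only gradient evaluations are counted, and the method is not claimed to save arithmetic. We also show that without diagonal dominance no method has a cost polynomial in the bandwidth and in log κ: for every θ > 0, Hessians of polylogarithmic bandwidth can force any randomized method to use $\kappa^{1/6-\theta}$ evaluations to reach relative accuracy 1/κ.

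**Keywords.** Unconstrained optimization, sparsity, diagonal dominance, secant method, global convergence, oracle complexity.

**AMS(MOS) subject classification.** 65K10, 90C25, 90C60.

**Abbreviated Title.** Multiscale secant technique.

## 1. Introduction.

We study the number of gradient evaluations needed to solve

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $g=\nabla f$ is Lipschitz continuous and the Hessian $H(x)$, which exists almost everywhere, has a known sparsity pattern and satisfies

$$\mu I\preceq H(x)\preceq LI. \tag{1.2}$$

The constants $0<\mu<L$ are known, and we assume that $\kappa=L/\mu\ge2$. An evaluation returns the whole vector $g(x)$. No decomposition of $f$ into element functions is available.

Curtis, Powell and Reid [6], Powell and Toint [18], and Coleman and Moré [5] showed how to estimate a sparse derivative matrix from a few differences along groups of columns. For a quadratic function this solves (1.1) at a cost that depends only on the pattern; see Musco and Ramesh [13] for recent bounds on the matrix problem. Li [9] obtained fast local convergence with two gradients per iteration by correcting the elements successively and fitting the diagonal to the secant equation. His analysis assumes a Lipschitz Hessian and a good starting point.

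The global theory under (1.2) looks quite different. Accelerated methods reduce the error by a factor $\epsilon$ with $O(\sqrt\kappa\log(1/\epsilon))$ gradients, and this is optimal for general functions in high dimension [15, 16]. Exact Hessians do not improve the dependence on $\kappa$ for deterministic methods [2]. The hard functions are tridiagonal and diagonally dominant, but they defeat arbitrary methods only after a rotation that hides the pattern. It is therefore natural to ask whether the savings from sparsity extend to the global problem.

Our main result is that they do when the Hessian is diagonally dominant:

$$H_{ii}(x)\ \ge\ \sum_{j\ne i}|H_{ij}(x)|,\qquad i=1,\dots,n. \tag{1.3}$$

The signs of the off-diagonal elements are arbitrary and may vary with $x$. Sums of smooth convex functions of $x_i$ and of $x_i\pm x_j$ satisfy (1.3), as do terms $\log\sum_{j\in J}e^{x_j}$, but we assume no such representation.

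Let $p$ be the number of groups in a Curtis–Powell–Reid partition, and let $\omega$ be the order of the largest full principal submatrix of the pattern. Under (1.2) and (1.3), Theorem 3.3 reduces $f(x)-\min f$ by the factor $\epsilon$ with

$$O\big((Cp)^{\omega}(\log\kappa)^{\omega-1}\log(n\kappa)\log(1/\epsilon)\big) \tag{1.4}$$

gradients, where $C$ is an absolute constant. For tridiagonal, five-point and seven-point patterns this is $O(\log\kappa\,\log(n\kappa)\log(1/\epsilon))$. If (1.3) fails by at most $\lambda\ge\mu$ in each row, the bound is multiplied by $O(\sqrt{\lambda/\mu}\,\log\kappa)$ (Theorem 3.4).

Our second result limits what a band structure alone can do. Without (1.3), a bandwidth polylogarithmic in $\kappa$ can force $\kappa^{1/6-\theta}$ evaluations to reach relative accuracy $1/\kappa$, even for randomized methods (Theorem 4.3). The rotated functions give such a bound only when the bandwidth is itself a power of $\kappa$.

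The closest earlier upper bounds that we know of require more access to $f$ or more regularity. The scaling method of Hochbaum and Shanthikumar [8], the iterative refinement of Adil, Kyng, Peng and Sachdeva [1], and the reduction of decomposable submodular minimization to maximum flow by Axiotis et al. [3] all converge through a short sequence of coarse models. They work with the individual terms of the objective. Cohen, Mądry, Tsipras and Vladu [4] exploit diagonally dominant Hessians that vary slowly in the maximum norm. Dong et al. [7] minimize a sum of low-dimensional convex terms with a nearly linear number of adaptive calls to the separate terms.

Section 2 collects three facts about gradient differences. Section 3 presents the method and its convergence, Section 4 proves the lower bound, and Section 5 discusses what is left unsettled.

We write $\|\cdot\|$ for the $l_2$ norm, $e_j$ for the $j$-th unit vector, $\mathbf 1$ for the vector of ones, $x^*$ for the minimizer, and $f^*=f(x^*)$. The pattern is a symmetric set $M$ of index pairs that contains the diagonal, with $H_{ij}=0$ for $(i,j)\notin M$. Conditions on $H$ are required almost everywhere.

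## 2. Grouped differences and diagonal dominance.

Let $c_1,\dots,c_p$ be a partition of the columns such that no row of $M$ meets two columns of the same group [6]. Let $l(j)$ be the group of column $j$, and put $d_l=\sum_{j\in c_l}e_j$. Let $\omega$ be the largest size of a set $J$ with $J\times J\subset M$.

If every row has at most $d$ elements, a greedy partition has $p\le d^2$, and $\omega\le d$. For a band of half bandwidth $\beta$ one can take $p\le2\beta+1$, and $\omega\le\beta+1$.

Convolution with a smooth probability density preserves the pattern, (1.2) and (1.3), and the smoothed gradients converge to $g$. We may therefore assume that $f$ is smooth in the next two proofs.

The first lemma shows that a component of the gradient at a distant point can be read from grouped differences.

**LEMMA 2.1.** *Let $N_i=\{j\ne i:(i,j)\in M\}$. For all $x,z\in R^n$, the number $g_i(x+z)$ is a linear combination, with coefficients depending only on $M$ and $i$, of the numbers*

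$$g_i\Big(x+z_id_{l(i)}+\sum_{j\in J}z_jd_{l(j)}\Big),\qquad J\subset N_i,\quad |J|\le\omega-1. \tag{2.1}$$

*Proof.* Let $S_j$ be the operator that shifts the argument of a function by $z_je_j$. Since $g_i$ depends only on the variables in $N_i\cup\{i\}$,

$$g_i(x+z)=\sum_{J\subset N_i}\Big(\prod_{j\in J}(S_j-I)\,g_i\Big)(x+z_ie_i).$$

If $J$ contains $j,j'$ with $(j,j')\notin M$, then $(S_j-I)(S_{j'}-I)f\equiv0$. Differentiating in $x_i$ shows that the term for $J$ vanishes. Each remaining set has $|J|\le\omega-1$.

Expanding the products gives values of $g_i$ at points $x+z_ie_i+\sum_{j\in J}z_je_j$. These equal the values (2.1), because $N_i\cup\{i\}$ meets each group at most once. ∎

The first part of the next lemma is a standard property of diagonally dominant mappings; compare Moré [12].

**LEMMA 2.2.** *Assume (1.2) and (1.3). If $\sigma\in\{-1,1\}$ and $\sigma v_i=\|v\|_\infty$, then for every $y$,*

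$$\sigma g_i(y+v)\ge\sigma g_i(y). \tag{2.2}$$

*Moreover, for all $y$ and $v$,*

$$|g_i(y+v)-g_i(y)|\le L|v_i|+L\max_{j\ne i}|v_j|. \tag{2.3}$$

*Proof.* In the first case,

$$\sigma(Hv)_i\ge\Big(H_{ii}-\sum_{j\ne i}|H_{ij}|\Big)\|v\|_\infty\ge0$$

at every point. Also $\sum_{j\ne i}|H_{ij}|\le H_{ii}\le L$. Integrate along the segment from $y$ to $y+v$. ∎

For $s\in R^n$ and $t\ge0$, let $[s]_t$ be obtained by truncating each component of $s$ to $[-t,t]$. Put $\sigma_i=\operatorname{sign}s_i$. The following identity is a continuous form of the threshold formula of Lovász [10].

**LEMMA 2.3.** *For all $x,s\in R^n$ and $a>0$,*

$$\frac{f(x+as)-f(x)}{a}=\sum_{i=1}^n\sigma_i\int_0^{|s_i|}g_i(x+a[s]_t)\,dt. \tag{2.4}$$

*Proof.* The piecewise linear path $t\mapsto x+a[s]_t$ runs from $x$ to $x+as$. Its $i$-th component has derivative $a\sigma_i$ for $t<|s_i|$ and zero afterwards. ∎

In (2.4), $g_i$ is needed only at displacements whose $i$-th component has maximal modulus. This is the situation in which (2.2) applies.

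## 3. The multiscale secant method.

We first explain the idea for a constant Hessian that satisfies (1.3) and has nonpositive off-diagonal elements. Then

$$v^THv=\sum_i(H\mathbf 1)_iv_i^2+\sum_{i<j}|H_{ij}|(v_i-v_j)^2.$$

Suppose that the off-diagonal elements of a symmetric matrix $B$ lie between $2H_{ij}$ and $H_{ij}$. Choose its diagonal so that $B\mathbf 1=H\mathbf 1$, which is the diagonal-secant update of [9] for the step $\mathbf 1$. The identity gives $H\preceq B\preceq2H$, whatever the condition number. Thus crude off-diagonal information is enough if the secant information is exact.

For a nonlinear function we apply the same principle at every scale. We sample the boundaries of nested cubes centered at $x$. Each coordinate is resolved only to within a factor of two in its distance from the boundary.

For $u\in[-1,1]$, let $\delta(u)$ be the smallest element of $\{0\}\cup\{1,\frac12,\frac14,\dots\}$ that is at least $1-|u|$. Then

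$$1-|u|\le\delta(u)\le\min\{1,\,2(1-|u|)\}. \tag{3.1}$$

Put

$$m=\lceil\log_2(8\kappa)\rceil,\qquad q=\lceil\log_2(8\kappa\sqrt n)\rceil,$$

and define two roundings:

$$\bar\rho(u)=(1-\delta(u))\operatorname{sign}u,\qquad
\rho(u)=\begin{cases}\bar\rho(u)&\text{if }\delta(u)>2^{-m},\\ \operatorname{sign}u&\text{otherwise.}\end{cases}$$

They act on vectors componentwise. Both fix $\pm1$, they differ by at most $2^{-m}$, and $\rho$ takes $2m$ nonzero values.

Fix a point $x$ with $g(x)\ne0$, and let $R=\|g(x)\|/\mu$. For $0<t\le R$, let $\tau(t)$ be the unique number of the form $2^{-j}R$, with $j\ge1$ an integer, that lies in $(t/4,t/2]$. For $\|s\|_\infty\le R$ define

$$z(s,t)=\begin{cases}\tau(t)\,\rho([s]_t/t)&\text{if }\tau(t)\ge2^{-q}R,\\0&\text{otherwise.}\end{cases}$$

The model of $f(x+s)-f(x)$ is

$$\phi(s)=\sum_{i=1}^n\sigma_i\int_0^{|s_i|}g_i(x+z(s,t))\,dt. \tag{3.2}$$

**ALGORITHM 3.1.** *Given $x^0\in R^n$, the constants $\mu$ and $L$, and the groups $c_1,\dots,c_p$, do the following at each iteration $k\ge0$, with $x=x^k$:*

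1. *Evaluate $g(x)$. Stop if it is zero. Otherwise set $R=\|g(x)\|/\mu$.*
2. *For $\tau=2^{-1}R,\dots,2^{-q}R$, evaluate $g$ at all points*
$$x+\tau\Big(\pm d_l+\sum_{l'\in J}u_{l'}d_{l'}\Big).$$
*Here $1\le l\le p$, the set $J$ consists of at most $\omega-1$ groups other than $l$, and each $u_{l'}$ is a nonzero value of $\rho$.*
3. *Find $\hat s$ in the cube $\|s\|_\infty\le R$ such that $\phi(\hat s)$ exceeds the infimum of $\phi$ on the cube by at most $\|g(x)\|^2/(8L)$.*
4. *Set $x^{k+1}=x+\hat s/16$.*

In the $i$-th integral of (3.2), either $z(s,t)=0$ or its $i$-th component is $\pm\tau(t)$. By Lemma 2.1, steps 1 and 2 therefore determine $\phi$ on the whole cube, and step 3 needs no further gradients. The number of evaluations in one iteration is at most

$$E=1+2pq\,(2pm)^{\omega-1}. \tag{3.3}$$

For the analysis, write

$$h(s)=f(x+s)-f(x),\qquad\Delta=f(x)-f^*.$$

Let $\bar\phi$ be defined like $\phi$, but with $z(s,t)$ replaced for all $t$ by

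$$\bar z(s,t)=\tau(t)\,\bar\rho([s]_t/t).$$

The key fact is that rounding changes the objective by no more than a rescaling of the step.

**LEMMA 3.1.** *Assume (1.2) and (1.3). For $\|s\|_\infty\le R$,*

$$8h(s/8)\le\bar\phi(s)\le h(s). \tag{3.4}$$

*Proof.* We begin with a comparison of two points. Let $u,u'\in[-1,1]^n$ satisfy $u_i=u_i'=\sigma\in\{-1,1\}$ and $u_ju_j'\ge0$ for all $j$. Suppose that $0<a'\le a/2$ and

$$a'(1-|u_j'|)\le a(1-|u_j|)\qquad\text{for all }j. \tag{3.5}$$

Then

$$a|u_j|-a'|u_j'|\le a-a',\qquad a'|u_j'|-a|u_j|\le a'\le a-a'.$$

Hence $v=au-a'u'$ satisfies $\sigma v_i=a-a'=\|v\|_\infty$. By (2.2),

$$\sigma g_i(x+a'u')\le\sigma g_i(x+au). \tag{3.6}$$

Now fix $i$ and $0<t\le|s_i|$. Put $w=[s]_t/t$ and $\tau=\tau(t)$. Then $w_i=\bar\rho(w_i)=\sigma_i$, and $1-|\bar\rho(w_j)|=\delta(w_j)$ for every $j$.

Since $\tau\le t/2$, (3.1) gives (3.5) for $(a,u,a',u')=(t,w,\tau,\bar\rho(w))$. Since $t/8\le\tau/2$, it also gives (3.5) for $(a,u,a',u')=(\tau,\bar\rho(w),t/8,w)$. Two applications of (3.6) yield

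$$\sigma_ig_i(x+[s]_t/8)\ \le\ \sigma_ig_i(x+\bar z(s,t))\ \le\ \sigma_ig_i(x+[s]_t).$$

Integrate over $t$, sum over $i$, and use (2.4) with $a=1/8$ and $a=1$. ∎

**LEMMA 3.2.** *Under the same assumptions, for $\|s\|_\infty\le R$,*

$$|\phi(s)-\bar\phi(s)|\le\frac{\mu}{32}\|s\|^2+\frac{\Delta}{16}. \tag{3.7}$$

*Proof.* Consider the $i$-th integrands of the two models.

If $\tau(t)\ge2^{-q}R$, then $z$ and $\bar z$ agree in component $i$ and differ by at most $2^{-m}\tau(t)$ in the other components. By (2.3), the integrands differ by at most $2^{-m}Lt/2\le\mu t/16$. These values of $t$ contribute at most $\mu s_i^2/32$.

Otherwise $\tau(t)\le2^{-q-1}R$, so $t<2^{1-q}R$. By (2.3), the integrands differ by at most $2L\tau(t)\le Lt$. Summed over $i$, these values of $t$ contribute at most

$$2nLR^24^{-q}\le\frac{LR^2}{32\kappa^2}=\frac{\|g(x)\|^2}{32L}\le\frac{\Delta}{16}.$$

The last step uses $\|g(x)\|^2\le2L\Delta$, which follows from (1.2). ∎

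We can now prove the main result.

**THEOREM 3.3.** *Assume that $H$ has the known pattern $M$ and satisfies (1.2) and (1.3). For every $x^0\in R^n$, the iterates of Algorithm 3.1 satisfy*

$$f(x^{k+1})-f^*\le\frac{31}{32}\,\big(f(x^k)-f^*\big).$$

*Consequently, for $0<\epsilon<1$, at most $E\,\lceil32\ln(1/\epsilon)\rceil$ gradient evaluations give a point $x$ with $f(x)-f^*\le\epsilon(f(x^0)-f^*)$, where $E$ is given by (3.3).*

*Proof.* Let $x=x^k$ and $s^*=x^*-x$. Strong convexity gives $\|s^*\|\le R$ and $\mu\|s^*\|^2\le2\Delta$. By (3.4) and (3.7),

$$\phi(s^*)\le-\Delta+\frac{\Delta}{16}+\frac{\Delta}{16}=-\frac78\Delta.$$

The tolerance in step 3 is at most $\Delta/4$, so $\phi(\hat s)\le-5\Delta/8$.

Strong convexity also gives $h(v/2)\le h(v)/2-\mu\|v\|^2/8$ for every $v$. Take $v=\hat s/8$, and use (3.4) and (3.7) again:

$$16h(\hat s/16)\le8h(\hat s/8)-\frac{\mu}{32}\|\hat s\|^2\le\phi(\hat s)+\frac{\Delta}{16}\le-\frac{9}{16}\Delta.$$

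Thus the step decreases $f$ by at least $9\Delta/256\ge\Delta/32$. ∎

If diagonal dominance fails, only the amount by which it fails enters the cost polynomially. The proof uses the accelerated proximal scheme of Monteiro and Svaiter [11].

**THEOREM 3.4.** *Assume that $H$ has the known pattern $M$ and satisfies (1.2). Suppose that for a known $\lambda\ge\mu$,*

$$H_{ii}(x)+\lambda\ge\sum_{j\ne i}|H_{ij}(x)|,\qquad i=1,\dots,n.$$

*Then, for $0<\epsilon\le1/2$, a deterministic method reduces $f(x)-f^*$ by the factor $\epsilon$ with*

$$O\big(E\sqrt{\lambda/\mu}\,\log\kappa\,\log(1/\epsilon)\big)$$

*gradient evaluations.*

*Proof.* For any $y$, the function $f_y(x)=f(x)+\frac\lambda2\|x-y\|^2$ satisfies (1.3) and has condition number at most $\kappa$. Let $x_y$ be its minimizer. Starting from $y$, $O(\log\kappa)$ iterations of Algorithm 3.1 give a point $x$ with $\|x-x_y\|\le\|y-x_y\|/(\kappa+2)$. Since $L+\lambda\le(\kappa+1)\lambda$,

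$$\|g(x)+\lambda(x-y)\|\le\lambda\,\frac{\kappa+1}{\kappa+2}\,\|y-x_y\|\le\lambda\|x-y\|.$$

Squaring gives

$$2\lambda\,g(x)^T(x-y)\le-\|g(x)\|^2. \tag{3.8}$$

Put $A_0=0$ and $v^0=x^0$. At step $k$, choose $a>0$ with $\lambda a^2=A_k+a$, and set

$$A_{k+1}=A_k+a,\qquad y=(A_kx^k+av^k)/A_{k+1}.$$

Find $x^{k+1}$ satisfying (3.8), and put $v^{k+1}=v^k-a\bar g$, where $\bar g=g(x^{k+1})$. By convexity and (3.8),

$$\begin{aligned}
A_{k+1}(f(x^{k+1})-f^*)-A_k(f(x^k)-f^*)
&\le A_{k+1}\bar g^T(x^{k+1}-y)+a\bar g^T(v^k-x^*)\\
&\le\tfrac12\|v^k-x^*\|^2-\tfrac12\|v^{k+1}-x^*\|^2.
\end{aligned}$$

Also $\sqrt{A_{k+1}}-\sqrt{A_k}\ge1/(2\sqrt\lambda)$, so $A_k\ge k^2/(4\lambda)$. Hence

$$f(x^k)-f^*\le\frac{2\lambda\|x^0-x^*\|^2}{k^2}\le\frac{4\lambda}{\mu k^2}\,(f(x^0)-f^*).$$

The error is halved after $\lceil\sqrt{8\lambda/\mu}\rceil$ steps. Restarting proves the theorem. ∎

## 4. A lower bound for general band structures.

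For a quadratic function of half bandwidth $\beta$, $2\beta+2$ gradients determine the minimizer. One might hope that general convex functions need only polynomially many gradients in $\beta$, $\log(n\kappa)$ and $\log(1/\epsilon)$. We show that this is false.

The construction makes the minimizer encode a composition of many unknown maps. Writing the symbols in a few coordinates amplifies errors slightly at each map, and over a long chain the amplification would be exponential. We prevent this by repeatedly distributing the symbols over branches in such a way that two distinct symbols seldom share a branch.

Hiding a chain from simultaneous queries goes back to Nemirovski [14]. The information argument in Lemma 4.2 is a version of the pointer-chasing bound of Nisan and Wigderson [17].

Fix integers $W,N\ge2$, and put

$$\Sigma=\{1,\dots,W\},\quad Q=6N,\quad r=\lceil6Q\ln W\rceil,\quad b=rQ,\quad\gamma=1+1/N.$$

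There are vectors $u_a\in\{0,1\}^b$, $a\in\Sigma$, each with $r$ ones, such that

$$u_a^Tu_{a'}\le\frac{r}{3N}\qquad(a\ne a'). \tag{4.1}$$

To obtain them, divide the coordinates into $r$ blocks of length $Q$, and place a one at random in each block, independently for each $a$. By Chernoff's inequality, a given pair violates (4.1) with probability at most $e^{-r/(3Q)}\le W^{-2}$. There are fewer than $W^2$ pairs.

Let $K$ be the convex cone generated by the $u_a$. Define the linear functionals

$$\ell_0(z)=\frac{\mathbf 1^Tz}{r},\qquad\ell_a(z)=\frac{(\mathbf 1-u_a)^Tz}{r}.$$

Their norms are at most $\sqrt b/r\le1$. On $K$ we have $0\le\ell_a\le\ell_0$. Moreover,

$$\ell_0(u_a)=1,\qquad\ell_a(u_a)=0,\qquad\ell_a(u_{a'})\ge1-\frac1{3N}\quad(a'\ne a).$$

A *register* is a vector variable in $R^b$. A *constraint* requires a list of registers to lie in a closed convex set. A *circuit* is an ordered list of constraints with an input register $z$ and an output register $z'$.

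The circuit of level 0 for a map $\pi:\Sigma\to\Sigma$ is the single constraint

$$(z,z')\in\operatorname{cone}\{(u_a,u_{\pi(a)}):a\in\Sigma\}. \tag{4.2}$$

The circuit of level $j\ge1$ for a sequence of $N^j$ maps is obtained by dividing the sequence into $N$ consecutive runs of equal length. It has three parts, in the following order.

1. The *splitting constraint* is
$$(z,z_1,\dots,z_b)\in\operatorname{cone}\big\{\big(u_a,\,(u_a)_1u_a,\dots,(u_a)_bu_a\big):a\in\Sigma\big\}.$$
2. For $c=1,\dots,b$, *branch $c$* consists of the $N$ circuits of level $j-1$ for the runs, joined in series. It has input $z_c$, output $y_c$, and its own internal registers.
3. The *merging constraint* requires $y_1,\dots,y_b\in K$ and $z'=r^{-1}\sum_cy_c$.

For an assignment of values to the registers, the *residual* $V$ is the sum over the constraints of the Euclidean distances to their sets.

**LEMMA 4.1.** *Consider a circuit of any level. Let $\pi$ be the composition of its maps, and let $a\in\Sigma$. There is an assignment with $V=0$, $z=u_a$ and $z'=u_{\pi(a)}$ in which all entries are zero or one. Every assignment satisfies*

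$$|\ell_0(z')-\ell_0(z)|\le4V,\qquad\ell_{\pi(a)}(z')\le\gamma\,\ell_a(z)+4V. \tag{4.3}$$

*Proof.* We use induction on the level. For the first assertion, use the inductive assignments in the $r$ branches with $(u_a)_c=1$, and set the other branches to zero.

For (4.3), observe that a linear functional of norm at most 4 that is nonnegative on a set is everywhere at least $-4$ times the distance to the set. At level 0, apply this to

$$\pm(\ell_0(z')-\ell_0(z))\qquad\text{and}\qquad\gamma\ell_a(z)-\ell_{\pi(a)}(z').$$

They are nonnegative on the generators in (4.2), because $\gamma(1-1/(3N))\ge1$.

At a higher level, let $V_s$, $V_m$ and $V_c$ be the residuals of the splitting constraint, the merging constraint and branch $c$. Since $\gamma^N<3$, the induction hypothesis gives

$$|\ell_0(y_c)-\ell_0(z_c)|\le4V_c,\qquad\ell_{\pi(a)}(y_c)\le\gamma^N\ell_a(z_c)+12V_c. \tag{4.4}$$

On the splitting set, $\ell_0(z)=r^{-1}\sum_c\ell_0(z_c)$. On the merging set, $\ell_0(z')=r^{-1}\sum_c\ell_0(y_c)$. These identities, the observation above, and (4.4) prove the first inequality of (4.3).

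For the second inequality, let $S=\{c:(u_a)_c=1\}$, and put

$$X=\frac1r\Big(\gamma^N\sum_{c\in S}\ell_a(z_c)+\sum_{c\notin S}\ell_0(z_c)\Big),\qquad
Y=\frac1r\Big(\sum_{c\in S}\ell_{\pi(a)}(y_c)+\sum_{c\notin S}\ell_0(y_c)\Big).$$

By (4.4) and $r\ge3$, we have $Y\le X+4\sum_cV_c$.

The functional $Y-\ell_{\pi(a)}(z')$ has norm at most $\sqrt2$ and is nonnegative on the merging set. Hence $\ell_{\pi(a)}(z')\le Y+4V_m$.

Finally, $\gamma\ell_a(z)-X$ has norm at most $\sqrt{13}$. It vanishes on the generator of the splitting set with index $a$. On the generator with index $a'\ne a$ it equals

$$(1-\xi)\big(\gamma-1-\xi\gamma^N\big),\qquad\xi=u_a^Tu_{a'}/r,$$

which is nonnegative by (4.1). Thus $X\le\gamma\ell_a(z)+4V_s$. Combining the three estimates proves (4.3). ∎

The constants in (4.3) do not grow with the level. We next show that a long composition cannot be found in few rounds.

**LEMMA 4.2.** *Let $\pi_1,\dots,\pi_T$ be independent uniformly random maps of $\Sigma$ into itself. Put $a_0=1$ and $a_t=\pi_t(a_{t-1})$. Suppose that player $t$ knows $\pi_t$. In each of $T-1$ rounds, every player announces a message determined by its map and the messages of earlier rounds. If the messages have fixed lengths totaling $B$ bits, then any function of them equals $a_T$ with probability at most*

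$$1/W+T\sqrt{B/W}.$$

*Proof.* Let $\Pi_t$ denote the messages of the first $t$ rounds, and let $Z_t=(\Pi_{t-1},(\pi_j)_{j\ne t})$. Let $\eta_t$ be the total variation distance between $(Z_t,a_t)$ and $(Z_t,U)$, where $U$ is independent and uniform on $\Sigma$. Then $\eta_1=0$.

The tuples of maps that produce a given $\Pi_t$ form a product set. Hence, given $Z_{t+1}$, the map $\pi_{t+1}$ is uniform on the set $\mathcal X$ of maps consistent with its player's messages. This set is determined by $\Pi_{t-1}$ and $\pi_{t+1}$, and therefore by $Z_t$.

Let $\chi(\mathcal X,a)\in[0,1]$ be the total variation distance between $U$ and $\pi(a)$, for $\pi$ uniform on $\mathcal X$. Since $Z_{t+1}$ determines $a_t$,

$$\eta_{t+1}=\mathbb E\,\chi(\mathcal X,a_t)\le\eta_t+\mathbb E\,\chi(\mathcal X,U).$$

Pinsker's inequality and subadditivity of entropy give

$$\frac1W\sum_{a\in\Sigma}\chi(\mathcal X,a)^2\le\frac{W\ln W-\ln|\mathcal X|}{2W}.$$

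The expectation of the numerator on the right is the mutual information between $\pi_{t+1}$ and $\Pi_t$, which is at most $B$. Thus $\eta_{t+1}\le\eta_t+\sqrt{B/W}$. A function of $\Pi_{T-1}$ is a function of $Z_T$, so it equals $a_T$ with probability at most $1/W+\eta_T$. ∎

**THEOREM 4.3.** *For every $\theta\in(0,1/6)$ there is a constant $C$ such that the following holds for all sufficiently large $\kappa$. There are $n\le\sqrt\kappa$ and a finite family of functions on $R^n$, with Lipschitz gradients, that satisfy (1.2) with $L/\mu=\kappa$ and have Hessians of half bandwidth at most $(\ln\kappa)^C$. Consider any randomized method that uses fewer than $\kappa^{1/6-\theta}$ rounds and evaluates $f$ and $g$ at up to $\kappa$ points in each round. For some member of the family, its output $x$ satisfies*

$$f(x)-f^*\le\frac{f(0)-f^*}{\kappa} \tag{4.5}$$

*with probability less than $1/2$.*

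*Proof.* Let $D\ge1$ and $T=N^D$. Given maps $\pi_1,\dots,\pi_T$, take the constraint $z=u_1$ followed by their circuit of level $D$. We first turn this list into a banded function.

The number $P_j$ of constraints at level $j$ satisfies $P_0=1$ and $P_j=2+bNP_{j-1}$. The list therefore has at most $2(bN)^D$ constraints. Each register occurs in at most two of them.

Give each register a separate copy at every position in the list from its first occurrence to its last. A position lies in at most $D+1$ nested circuits. Every register present there is one of the registers $z,z',z_c,y_c$ of those circuits. Hence each position has at most

$$w=2(b+1)(D+1)$$

copies. Let $x\in R^n$ consist of all copies, ordered by position, so that $n\le2(bN)^Dbw$.

Let $2\Phi(x)$ be the sum of the following terms:

- for each constraint, the squared distance to its set, evaluated at the copies in its position;
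- for each pair of consecutive copies of a register, the squared norm of their difference.

Define

$$f(x)=\Phi(x)+\frac\mu2\|x\|^2,\qquad\mu=6/\kappa.$$

Half the squared distance to a closed convex set is convex with a 1-Lipschitz gradient, and the distance terms involve disjoint variables. The difference terms contribute a Hessian between $0$ and $4I$. Thus (1.2) holds with $L=6$ when $\kappa\ge6$. Each term involves at most two consecutive positions, so the half bandwidth is at most $2bw$.

Now choose the parameters. Fix $A$ with $1/(6+4/A)>1/6-\theta$, and put

$$W=\lceil\kappa^4\rceil,\qquad N=\lceil(\ln\kappa)^A\rceil.$$

Then $b=O(N^2\ln\kappa)$, and $bN\le N^{3+2/A}$ for large $\kappa$. Let $D$ be the largest integer for which $2(bN)^Dbw\le\sqrt\kappa/100$. We have $D\le\ln\kappa$, so $b$, $w$ and the bandwidth are polylogarithmic in $\kappa$. Maximality of $D$ gives $(bN)^D\ge\kappa^{1/2-o(1)}$. Consequently, for large $\kappa$,

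$$n\le\sqrt\kappa/100,\qquad T=N^D\ge\kappa^{1/6-\theta}.$$

We next show that (4.5) reveals $a_T$. Lemma 4.1 supplies a zero-one vector at which $\Phi$ vanishes, so $0\le f^*\le\mu n/2$. Also $f(0)=r/2\le n/2$. Hence (4.5) implies $\Phi(x)\le\mu n$.

Assign to each register the value of its first copy. By the triangle inequality, the residual $V$ of the whole list is at most the sum of the unsquared distances and differences appearing in $\Phi$. There are at most $n$ of these terms. Therefore

$$V\le\sqrt{2n\Phi(x)}\le n\sqrt{12/\kappa}<1/25.$$

Let $z'$ be the final output register. The constraint $z=u_1$ and (4.3) give

$$\ell_{a_T}(z')\le4V,\qquad\ell_0(z')\ge1-4V.$$

The last merging constraint shows that $z'$ lies within distance $V$ of $K$. For $a\ne a_T$, the functional $\ell_a+\ell_{a_T}-\frac23\ell_0$ is nonnegative on $K$ and has norm at most 3. It follows that

$$\ell_a(z')\ge\tfrac23(1-4V)-7V>4V.$$

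Thus $a_T$ is the unique minimizer of $a\mapsto\ell_a(z')$.

It remains to simulate the method by a protocol as in Lemma 4.2. Choose the maps at random, and fix the method's random choices. Only the constraints (4.2) depend on the maps. The value and gradient of such a term are determined by the projection onto its cone.

By Carathéodory's theorem, this projection is a nonnegative combination of $2b$ generators. It is therefore also the projection onto the cone generated by those $2b$ vectors. For each evaluation point and each constraint involving $\pi_t$, player $t$ announces the corresponding $2b$ pairs $(a,\pi_t(a))$. These messages determine $f$ and $g$ at all points of the round, and hence the points of the next round.

The method uses at most $T-1$ rounds. After padding the messages to fixed lengths, their total length is

$$B\le4T\kappa nb\,\lceil\log_2W\rceil.$$

Since $T,b\le n\le\sqrt\kappa$, we have $T^2B/W=O(\kappa^{-1/2}\log\kappa)$. By Lemma 4.2, the probability of (4.5) tends to zero as $\kappa\to\infty$, uniformly over the method and its random choices. Averaging over those choices gives a member of the family on which the probability is less than $1/2$. ∎

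## 5. Concluding Remarks.

For smooth strongly convex functions with diagonally dominant Hessians and a known pattern with boundedly many nonzeros per row, grouped gradient differences give global convergence at an absolute linear rate. The cost of an iteration is polylogarithmic in $n$ and $\kappa$. For general convex functions, a band of polylogarithmic width does not prevent polynomial dependence on $\kappa$.

These results count evaluations only. The model in step 3 of Algorithm 3.1 is an explicit piecewise linear function, but it need not be convex. We have not given an efficient procedure for minimizing it, and we report no numerical experiments.

The bound (1.4) is exponential in $\omega$, and the bandwidth in Theorem 4.3 grows with $\kappa$. The two theorems therefore do not decide whether diagonal dominance can be dropped for a fixed bandwidth. Nor do they decide whether the dependence on $\omega$ can be made polynomial under diagonal dominance.
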